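\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\def\H{\mathbb{H}}
\def\V{\mathbb{V}}
\def\L{\mathbb{L}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{\mathbb{T}}
\def\Sh{\mathbb{S}}
\def\Q{\mathrm{Q}}
\def\W{\mathrm{W}}
\def\B{\mathrm{B}}
\def\G{\mathrm{G}}
\def\F{\mathrm{F}}
\def\D{\mathrm{D}}
\def\P{\mathtt{P}}
\def\A{\mathcal{A}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\Z{\mathcal{Z}}
\def\d{\mathrm{d}}
\def\Y{\boldsymbol{Y}}
\def\y{\boldsymbol{y}}
\def\u{\boldsymbol{u}}
\def\v{\boldsymbol{v}}
\def\h{\boldsymbol{h}}
\def\e{\boldsymbol{e}}
\def\p{\mathfrak{p}}
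\def\err{\mathfrak{e}}
\def\nq{\nabla_{\Q}}
\def\Le{\mathrm{L}^2(\H,\eta)}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[The critical discount factor for SCBF equations]{The critical discount factor for the Hamilton-Jacobi-Bellman equation of stochastic convective Brinkman-Forchheimer equations with L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the two- and three-dimensional stochastic convective Brinkman-Forchheimer equations on the torus with additive L\'evy noise and absorption exponent $r>3$, or $r=3$ with $2\beta\mu\geq1$. Gautam and Mohan solved the associated stationary Hamilton-Jacobi-Bellman equation in $\mathrm{L}^2$ of the invariant measure when the discount factor $\kappa$ is large compared with the Lipschitz constant $L$ of the Hamiltonian. We ask whether such a restriction is necessary, and show that the critical value, over all noises, is exactly $L^2/2$. Above it the equation is always well-posed. For each $0<\kappa<L^2/2$ we construct a smooth finite-dimensional L\'evy noise and an invariant measure for which \emph{both existence and uniqueness fail}, with the standard Hamiltonian of a bounded control with quadratic cost. This happens also when the dynamics is exponentially contracting and the invariant measure is unique. In the opposite direction, suppose that the Gaussian covariance satisfies a logarithmic non-degeneracy condition, which allows real-analytic noise. We then prove a Harnack inequality and ultraboundedness, with constants independent of the jumps, and deduce well-posedness for every $\kappa>0$.
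\end{abstract}

\maketitle

\section{Introduction}
The convective Brinkman-Forchheimer equations describe an incompressible fluid that is slowed down by a porous medium. We work on $\T^d=\R^d/\mathbb{Z}^d$, $d\in\{2,3\}$, with their stochastic version (SCBF)
\begin{equation}\label{scbf}
\left\{
\begin{aligned}
\d\u+[-\mu\Delta\u+(\u\cdot\nabla)\u+\alpha\u+\beta|\u|^{r-1}\u+\nabla p]\d t&=\sqrt{\Q}\,\d\W+\int_Z\G(z)\widetilde\pi(\d t,\d z),\\
\nabla\cdot\u&=0.
\end{aligned}
\right.
\end{equation}
Here $\W$ is a cylindrical Wiener process and $\widetilde\pi$ is a compensated Poisson random measure. Throughout the article,
\begin{equation}\label{par}
\mu,\alpha,\beta>0,\quad\text{and either } r>3,\ \text{ or } r=3\text{ and }2\beta\mu\geq1 .
\end{equation}
Let $\eta$ be an invariant measure on the energy space $\H$, and let $\N_2$ be the generator of the transition semigroup in $\Le$. Infinite horizon control of \eqref{scbf} through a force $\sqrt{\Q}\,\mathrm{U}(t)$ with $\|\mathrm{U}(t)\|_{\H}\leq L$ leads to the Hamilton-Jacobi-Bellman (HJB) equation
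\begin{equation}\label{hjb}
\kappa\varphi-\N_2\varphi+g(\nq\varphi)=f,\qquad\varphi\in\D(\N_2).
\end{equation}
In it, $\kappa>0$ is the discount factor, $f\in\Le$ is the running cost, $g:\H\to\R$ is $L$-Lipschitz, and $\nq$ extends $\Q^{1/2}\mathcal{D}_{\y}$ to $\D(\N_2)$. A quadratic control cost gives
\begin{equation}\label{ham}
g(\p)=\sup_{\|\mathrm{U}\|_{\H}\leq L}\Big\{(\p,\mathrm{U})-\tfrac12\|\mathrm{U}\|_{\H}^2\Big\}.
\end{equation}

Gautam and Mohan \cite[Theorem 6.2]{GM} solve \eqref{hjb} when $\kappa^{-1}+\kappa^{-1/2}<L^{-1}$, which forces $\kappa>L^2$. In their setting any two trajectories approach each other exponentially fast. The absorption also brings solutions down from infinity, and for bounded $f$ the value function is finite for every $\kappa>0$. One might therefore take the restriction on $\kappa$ for an artifact of the fixed point method. This is the question that we study: \emph{for which discount factors is \eqref{hjb} well-posed in $\Le$?}

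\subsection{Literature survey}
HJB equations in $\mathrm{L}^2$ of an invariant measure were developed by Chow and Menaldi \cite{CM} and by Goldys and Gozzi \cite{GG}; see also \cite[Chapter 5]{FGS}. The SCBF system is treated in \cite{GM0} for Gaussian noise and in \cite{GM} for L\'evy noise. In classes of \emph{bounded} solutions, largeness of the discount has been removed in many settings \cite{GR,BH,Ce}, most recently in \cite{BF}. For square integrable solutions of backward stochastic equations on an unbounded time interval, the classical sufficient condition is $2\kappa>L^2$ \cite{DP}. We are not aware of earlier work on whether it is needed for \eqref{hjb}.

Our last result uses the dimension-free Harnack inequality of Wang \cite{W}, proved through the coupling by change of measure of \cite{ATW}. Liu \cite{Liu} obtained it, together with ultraboundedness, for monotone equations in which the dissipation controls $\|\Q^{-1/2}\u\|_{\H}$. For \eqref{scbf} that condition is incompatible with a trace-class $\Q$. For the SCBF system with finitely many forced modes, Mohan \cite{M1} proved an asymptotic log-Harnack inequality. For linear equations, Harnack and strong Feller properties are governed by null controllability \cite{ORW,LX}.

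\subsection{Difficulties and approaches}
The obstruction is an eigenfunction, $\N_2\psi+L\|\nq\psi\|_{\H}=\kappa\psi$, and it is easy to describe in terms of the noise. Let jumps arrive at rate $\nu$, let $\tau$ be the time since the last jump, and let $\B_\tau$ be the increment of one Brownian component since then. The quantity
\begin{equation}\label{heur}
\exp\big(L\B_\tau+(\kappa+\nu-\tfrac32L^2)\tau\big)
\end{equation}
grows in mean like $e^{\kappa t}$ along jump-free paths when $\B$ is given the drift $L$. Without that drift, it is square integrable in equilibrium if $2\kappa+\nu<L^2$.

The difficulty is that $\psi$ must be a function of the \emph{present velocity field}, while the dynamics forgets its past. We use the absorption term to store $\tau$ and $\B_\tau$ in the logarithms of two decaying amplitudes. The compensator of the jumps sustains a strong uniform stream, and $\B$ modulates its speed. The Forchheimer drag of this stream damps a cross flow $m$, so $\log|m|$ records a combination of $\tau$ and $\B_\tau$. A high-frequency shear layer of amplitude $n$ decays mainly by viscosity and serves as a clock. A product $|m|^{-p}n^{\theta}$ then imitates \eqref{heur}. We correct this product into exact barriers by means of a scalar Riccati equation.

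For non-degenerate $\Q$, we make two solutions meet in finite time by feeding back their difference on more and more modes during shorter and shorter intervals. This scheme comes from control theory. It is the method of Lebeau and Robbiano \cite{LR} in the feedback form of Xiang \cite{X}; see also \cite{HLP}. The absorption makes its cost bounded uniformly in the initial data and in the noise.

\subsection{Novelties and advantages}
Under \eqref{par} we prove the following.
\begin{enumerate}
\item \textbf{Above the critical value.} For every noise and every invariant measure, \eqref{hjb} is well-posed if $\kappa>L^2/2$. Uniqueness persists at $\kappa=L^2/2$ (Theorem \ref{above}). This is the counterpart of the condition in \cite{DP}, and it is the easy part.
\item \textbf{Below the critical value.} Given $\kappa_0<L^2/2$, we construct a smooth finite-dimensional noise and an invariant measure for which \eqref{hjb}-\eqref{ham} is ill-posed for all $\kappa\in(0,\kappa_0]$. It has a continuum of solutions for every bounded $f$, and no solution for some $f\in\Le$ (Theorem \ref{main}). This is the main result. It applies in particular under all the hypotheses of \cite{GM} on the coefficients and the noise.
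\item \textbf{Non-degenerate Gaussian noise.} Under Hypothesis \ref{nd}, which covers $\Q=(\mathrm{I}+\A)^{-s}$ with $s>d/2$ and $\Q=\exp(-\A^{\gamma})$ with $0<\gamma<1$, the semigroup is ultrabounded and $\N_2$ has compact resolvent. Moreover, \eqref{hjb} is then well-posed for all $\kappa>0$ (Theorems \ref{harnack} and \ref{allk}).
\end{enumerate}
The noise in (2) depends on $L$ and $\kappa_0$. We do not decide whether existence holds for every noise at the single value $\kappa=L^2/2$.

\subsection{Organization of the article}
Section \ref{sec2} fixes the setting. Section \ref{sec3} constructs $\nq$ and treats $\kappa\geq L^2/2$. Section \ref{sec4} contains the main result, and Section \ref{sec5} deals with non-degenerate covariances.

\section{Mathematical framework}\label{sec2}
\subsection{Function spaces and operators}
Let $\H$ and $\V$ be the spaces of divergence-free fields in $\L^2(\T^d)$ and $\H^1(\T^d)$. No zero-mean condition is imposed. We write $(\cdot,\cdot)$ for the inner product of $\H$ and $\mathscr{P}$ for the Leray projection. Set
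\begin{gather*}
\A\u=-\mathscr{P}\Delta\u,\qquad\mathfrak{B}(\u)=\mathscr{P}(\u\cdot\nabla)\u,\qquad\mathfrak{C}(\u)=\mathscr{P}(|\u|^{r-1}\u),\\
\M(\u)=\mu\A\u+\mathfrak{B}(\u)+\alpha\u+\beta\mathfrak{C}(\u).
\end{gather*}
By \eqref{par}, the number $\varrho_1:=\sup_{a\geq0}\big(\frac{a^2}{2\mu}-\beta a^{r-1}\big)$ is finite. We need the following form of the usual monotonicity estimate (cf.\ \cite[Section 2]{M1}).

\begin{lemma}
For $\u,\v\in\V\cap\L^{r+1}$ and $\h=\u-\v$,
\begin{equation}\label{mono}
\langle\M(\u)-\M(\v),\h\rangle\geq\frac\mu2\|\nabla\h\|_{\L^2}^2+(\alpha-\varrho_1)\|\h\|_{\H}^2+2^{1-r}\beta\|\h\|_{\L^{r+1}}^{r+1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\boldsymbol{w}=(\u+\v)/2$. Integration by parts gives
\[
|\langle\mathfrak{B}(\u)-\mathfrak{B}(\v),\h\rangle|=\Big|\int(\h\cdot\nabla)\h\cdot\boldsymbol{w}\Big|\leq\frac\mu2\|\nabla\h\|_{\L^2}^2+\frac1{2\mu}\int|\boldsymbol{w}|^2|\h|^2 .
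\]
Since $\frac12(|\u|^2+|\v|^2)=|\boldsymbol{w}|^2+|\h/2|^2$ and $r\geq3$,
\[
\langle\mathfrak{C}(\u)-\mathfrak{C}(\v),\h\rangle\geq\frac12\int(|\u|^{r-1}+|\v|^{r-1})|\h|^2\geq\int\big(|\boldsymbol{w}|^{r-1}+|\h/2|^{r-1}\big)|\h|^2 .
\]
The claim follows from the definition of $\varrho_1$.
\end{proof}

\subsection{Stochastic setting}
By a \emph{noise} we mean a non-negative trace-class operator $\Q$ on $\H$, a $\sigma$-finite measure space $(Z,\lambda)$, and a map $\G\in\mathrm{L}^2(Z,\lambda;\H)$. The Poisson measure $\pi$ has intensity $\d t\otimes\lambda$ and is independent of $\W$. The projected system is
\begin{equation}\label{abs}
\d\Y+\M(\Y)\d t=\sqrt{\Q}\,\d\W+\int_Z\G(z)\widetilde\pi(\d t,\d z),\qquad\Y(0)=\y\in\H .
\end{equation}
We use the following known facts (see \cite{M2,M3} and \cite[Sections 3 and 4]{GM}). System \eqref{abs} has a pathwise unique strong solution $\Y(t,\y)$. Its paths are c\`adl\`ag in $\H$ and belong to $\mathbb{X}_T:=\mathrm{L}^2(0,T;\V)\cap\mathrm{L}^{r+1}(0,T;\L^{r+1})$ for all $T$, and it satisfies the energy equality. The semigroup $\P_t\phi(\y)=\E\phi(\Y(t,\y))$ is Markov and Feller. By the energy equality, the Krylov-Bogoliubov procedure applies from any initial point, and every invariant measure is carried by $\V$.

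If $\alpha>\varrho_1$, then \eqref{mono} gives pathwise contraction at rate $\alpha-\varrho_1$, and the invariant measure is unique. The assumptions of \cite{GM} imply this inequality, but we do not impose it.

Given an invariant measure $\eta$, the semigroup extends to a strongly continuous contraction semigroup on $\Le$, with generator $\N_2$. The norms of $\Le$ and $\mathrm{L}^2(\H,\eta;\H)$ are both denoted by $\|\cdot\|_\eta$.

\section{The HJB equation above the critical discount factor}\label{sec3}
In this section the noise, the invariant measure $\eta$ and the number $L>0$ are arbitrary.

\subsection{The gradient on the domain of the generator}
Let $\Y$ be the stationary solution with $\Y(0)\sim\eta$. For $\varphi\in\D(\N_2)$, the process
\[
\mathrm{M}_t=\varphi(\Y(t))-\varphi(\Y(0))-\int_0^t\N_2\varphi(\Y(s))\d s
\]
is a square integrable martingale, and we take a c\`adl\`ag version of it. The next lemma is a standard fact about additive functionals. We include the short proof.

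\begin{lemma}\label{grad}
There is a unique $\nq\varphi\in\mathrm{L}^2(\H,\eta;\H)$ such that $\mathrm{M}-\int_0^\cdot(\nq\varphi(\Y),\d\W)$ is strongly orthogonal to $\W$. It depends linearly on $\varphi$, and
\begin{equation}\label{cdc}
\|\nq\varphi\|_\eta^2\leq-2\int_{\H}\varphi\,\N_2\varphi\,\d\eta .
\end{equation}
\end{lemma}
\begin{proof}
Let $\int_0^\cdot(\zeta,\d\W)$ be the Kunita-Watanabe projection of $\mathrm{M}$. For $\e\in\H$ and $\delta>0$, the Markov property gives
\[
\E\Big[\frac1\delta\int_s^{s+\delta}(\zeta_\tau,\e)\d\tau\,\Big|\,\mathscr{F}_s\Big]=\frac1\delta\E\big[(\mathrm{M}_{s+\delta}-\mathrm{M}_s)(\W(s+\delta)-\W(s),\e)\,\big|\,\mathscr{F}_s\big]=\gamma_{\delta,\e}(\Y(s)),
\]
where the function $\gamma_{\delta,\e}$ does not depend on $s$. As $\delta\to0$, the left side tends to $(\zeta_s,\e)$ in $\mathrm{L}^2((0,T)\times\Omega)$. By stationarity, $\gamma_{\delta,\e}$ converges in $\Le$. Letting $\e$ run through an orthonormal basis, we find that $\zeta_s$ is a fixed function of $\Y(s)$. This function is $\nq\varphi$.

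The increments of $\mathrm{M}$ are stationary and orthogonal, so $t^{-1}\E\mathrm{M}_t^2$ is constant. Its value is $\lim_{t\to0}2t^{-1}\int\varphi(\varphi-\P_t\varphi)\d\eta$, which proves \eqref{cdc}.
\end{proof}

By It\^o's formula, $\nq\varphi=\Q^{1/2}\mathcal{D}_{\y}\varphi$ for exponential functions in $\D(\N_2)$. By \eqref{cdc}, $\nq$ is continuous in the graph norm. Hence $\nq$ is the extension of \cite[Proposition 5.3]{GM} whenever the exponential functions form a core. In that case the solutions of \eqref{hjb} are exactly the mild solutions of \cite[Definition 6.1]{GM}. Our proofs do not use the core property.

\subsection{Perturbed semigroups}
Let $\mathscr{U}_L$ be the set of Borel maps $\F:\H\to\H$ bounded by $L$. For $\F\in\mathscr{U}_L$, put $\N^{\F}\varphi=\N_2\varphi+(\F,\nq\varphi)$ and
\[
\Z_t^{\F}=\exp\Big(\int_0^t(\F(\Y),\d\W)-\frac12\int_0^t\|\F(\Y)\|_{\H}^2\d s\Big),\qquad\P_t^{\F}\phi(\y)=\E\big[\Z_t^{\F}\phi(\Y(t,\y))\big].
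\]
Then $\P_t^{\F}$ is a semigroup of Markov kernels. Since $\E(\Z_t^{\F})^q\leq e^{q(q-1)L^2t/2}$ for $q>1$, H\"older's inequality yields
\begin{equation}\label{holder}
|\P_t^{\F}\phi|\leq e^{\frac{L^2t}{2(p-1)}}(\P_t|\phi|^p)^{1/p}\quad(p>1),\qquad\|\P_t^{\F}\phi\|_\eta\leq e^{L^2t/2}\|\phi\|_\eta .
\end{equation}
The square integrable martingales $\Z^{\F}$ and $\int_0^\cdot e^{-\kappa s}\d\mathrm{M}_s$ have covariation $\int_0^\cdot e^{-\kappa s}\Z_s^{\F}(\F,\nq\varphi)(\Y(s))\d s$. Taking the expectation of their product given $\Y(0)$, we obtain
\begin{equation}\label{dynkin}
\varphi=e^{-\kappa t}\P_t^{\F}\varphi+\int_0^te^{-\kappa s}\P_s^{\F}(\kappa\varphi-\N^{\F}\varphi)\d s,\qquad\varphi\in\D(\N_2).
\end{equation}

\begin{proposition}\label{wp}
Suppose that $\|\P_t^{\F}\phi\|_\eta\leq C_*e^{\omega t}\|\phi\|_\eta$ for all $\F\in\mathscr{U}_L$, $t\geq0$ and $\phi\in\Le$, where $\omega\geq0$. Let $g$ be $L$-Lipschitz and $\kappa>\omega$. Then \eqref{hjb} has a unique solution $\mathcal{R}_\kappa f$ for every $f\in\Le$. The map $\mathcal{R}_\kappa$ preserves order and has Lipschitz constant at most $C_*/(\kappa-\omega)$.
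\end{proposition}
\begin{proof}
Let $\varphi_1,\varphi_2$ be solutions with data $f_1,f_2$, and let $\varphi=\varphi_1-\varphi_2$. Define
\[
\F=-\frac{g(\nq\varphi_1)-g(\nq\varphi_2)}{\|\nq\varphi\|_{\H}^2}\,\nq\varphi,
\]
with $\F=0$ where $\nq\varphi=0$. Then $\F\in\mathscr{U}_L$ and $\kappa\varphi-\N^{\F}\varphi=f_1-f_2$. Letting $t\to\infty$ in \eqref{dynkin} gives $\varphi=\int_0^\infty e^{-\kappa s}\P_s^{\F}(f_1-f_2)\d s$. This proves everything except existence.

By \eqref{cdc}, $\|\nq(\kappa-\N_2)^{-1}\phi\|_\eta\leq\sqrt{2/\kappa}\,\|\phi\|_\eta$. Thus $\phi\mapsto f-g(\nq(\kappa-\N_2)^{-1}\phi)$ is a contraction if $\kappa>2L^2$, and existence holds for large $\kappa$. Suppose that it holds at some $\kappa'>\omega$, and let $0\leq\kappa'-\kappa\leq(\kappa'-\omega)/(2C_*)$. Then $\varphi\mapsto\mathcal{R}_{\kappa'}(f+(\kappa'-\kappa)\varphi)$ is a contraction, so existence holds at $\kappa$. Finitely many such steps reach any $\kappa>\omega$.
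\end{proof}

\begin{theorem}\label{above}
Let $g$ be $L$-Lipschitz and $f\in\Le$. Equation \eqref{hjb} has exactly one solution if $\kappa>L^2/2$, and at most one if $\kappa=L^2/2$.
\end{theorem}
\begin{proof}
The first claim follows from \eqref{holder} and Proposition \ref{wp}. If $\kappa=L^2/2$, the difference of two solutions satisfies $\varphi=e^{-\kappa t}\P_t^{\F}\varphi$, with $\F$ as above. The operators $e^{-\kappa t}\P_t^{\F}$ are contractions of $\Le$ and tend to zero on bounded functions. Hence they tend to zero strongly, and $\varphi=0$.
\end{proof}

The proof of Proposition \ref{wp} also applies to $g(\y,\p)=-(\F(\y),\p)$. So $(L^2/2,\infty)$ lies in the resolvent set of $\N^{\F}$ for every $\F\in\mathscr{U}_L$; compare $(L^2,\infty)$ in \cite[Proposition 5.5]{GM}. For small discount factors we shall use monotone iteration.

\begin{lemma}\label{iter}
Let $g$ be $L$-Lipschitz, $\kappa>0$ and $\kappa'>\max\{\kappa,L^2/2\}$. Put $\mathcal{S}\varphi=\mathcal{R}_{\kappa'}(f+(\kappa'-\kappa)\varphi)$. Suppose that $\varphi_-\leq\varphi_+$ in $\Le$, $\mathcal{S}\varphi_-\geq\varphi_-$ and $\mathcal{S}\varphi_+\leq\varphi_+$. Then \eqref{hjb} has a solution between $\varphi_-$ and $\varphi_+$. The last two inequalities hold if $\varphi_-,\varphi_+\in\D(\N_2)$ are a subsolution and a supersolution of \eqref{hjb}, respectively.
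\end{lemma}
\begin{proof}
The map $\mathcal{S}$ is continuous and preserves order. So $\mathcal{S}^j\varphi_-$ increases, stays below $\varphi_+$, and converges in $\Le$ to a fixed point, which solves \eqref{hjb}. The last assertion follows because $\mathcal{R}_{\kappa'}$ preserves order.
\end{proof}

\section{Ill-posedness below the critical discount factor: Main result}\label{sec4}
Fix $L>0$ and $0<\kappa_0<L^2/2$, and set
\begin{equation}\label{nusig}
\nu=\frac{L^2-2\kappa_0}{3},\qquad\sigma=\frac{4Lr}{r-1}.
\end{equation}
We shall choose a large speed $v_*\geq1$ and afterwards a large integer $k$.

\subsection{The noise and the dynamics between jumps}
Regard the coordinate vectors $\e_1,\e_2$ as constant fields; they have norm one in $\H$. Let $Z=[-1,1]^2$, let $\lambda$ be the uniform measure on $Z$ of total mass $\nu$, and define
\begin{equation}\label{noise}
\sqrt{\Q}=\sigma v_*\,\e_2\otimes\e_2,\qquad\G(z)=z_1\e_1+\Big(\sqrt2\,z_2\cos(2\pi kx_1)-\frac{\alpha v_*+\beta v_*^r}{\nu}\Big)\e_2 .
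\end{equation}
Let $\Sh$ be the space of fields $\y=m\e_1+v(x_1)\e_2$, where $m\in\R$ and $v$ is continuous and $1/k$-periodic. A bar denotes the spatial mean. For smooth $\y\in\Sh$ we have $\mathfrak{B}(\y)=mv'\e_2$ and $\mathfrak{C}(\y)=\overline{|\y|^{r-1}}\,m\e_1+|\y|^{r-1}v\e_2$. The compensator contributes the constant force $(\alpha v_*+\beta v_*^r)\e_2$. Hence, with $\B=(\W,\e_2)$, system \eqref{abs} reads between jumps
\begin{equation}\label{red}
\left\{
\begin{aligned}
\dot m&=-\big(\alpha+\beta\overline{|\y|^{r-1}}\big)m,\\
\d v&=\big(\mu v''-mv'-\alpha v-\beta|\y|^{r-1}v+\alpha v_*+\beta v_*^r\big)\d t+\sigma v_*\d\B .
\end{aligned}
\right.
\end{equation}
The contraction principle gives a unique local solution in $\Sh$. Since $\B$ is H\"older continuous, Schauder estimates show that $v-\sigma v_*\B$ is a classical solution for $t>0$.

We introduce the following functions on $\Sh$:
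\[
X=\frac{\bar v}{v_*},\qquad n=\|v-\bar v\|_{\mathrm{L}^2},\qquad a=\|\Pi v\|_{\mathrm{L}^2},\qquad\rho=|m|+\osc v,\qquad\err=\rho(1+|\bar v|+\rho)^{r-1}.
\]
Here $\osc v=\max v-\min v$, and $\Pi$ is the orthogonal projection onto the span of $\cos(2\pi kx_1)$ and $\sin(2\pi kx_1)$. Thus $a\leq n\leq\rho$. We also put
\[
\Gamma=\beta v_*^{r-1},\qquad\omega_k=\alpha+4\pi^2\mu k^2,\qquad b(X)=\alpha(X-1)+\Gamma(|X|^{r-1}X-1).
\]
The next lemma shows that the decrease of $\rho$ pays for every error made by linearizing around the uniform stream.

\begin{lemma}\label{flow}
Solutions of \eqref{red} are global. There are $c,C,C_0>0$, depending only on $\alpha,\beta,r$, such that for almost every $t$
\begin{gather}
\dot\rho\leq-c\,\err,\label{e1}\\
\d X=(-b(X)+O(\err))\d t+\sigma\d\B,\qquad\dot m=-\big(\alpha+\Gamma|X|^{r-1}+O(\err)\big)m,\label{e2}\\
\dot n\leq-\big(\omega_k+r\Gamma|X|^{r-1}-C\err\big)n,\qquad\dot\ell\geq-\big(\omega_k+r\Gamma|X|^{r-1}\big)\ell,\label{e3}
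\end{gather}
where $|O(\err)|\leq C\err$ and $\ell:=a-n(e^{C_0\rho}-1)$.
\end{lemma}
\begin{proof}
Let $\mathsf{c}(m,v)=(m^2+v^2)^{\frac{r-1}2}v$. Then $\partial_v\mathsf{c}\geq(m^2+v^2)^{\frac{r-1}2}$. Evaluating \eqref{red} at a maximum point and a minimum point of $v$, we get
\[
\frac{\d}{\d t}\osc v\leq-\alpha\osc v-\beta\int_{\min v}^{\max v}(m^2+s^2)^{\frac{r-1}2}\d s\leq-c\,(1+|\bar v|+\rho)^{r-1}\osc v .
\]
The second inequality holds because $|s|\geq\frac12\|v\|_\infty$ on at least a quarter of the interval of integration. Jensen's inequality gives $\frac{\d}{\d t}|m|\leq-c(1+|\bar v|+|m|)^{r-1}|m|$. Both derivatives are non-positive. The first estimate gives \eqref{e1} when $\osc v\geq|m|$, and the second gives it otherwise.

The functions $\mathsf{c}$, $\partial_v\mathsf{c}$ and $(m^2+v^2)^{\frac{r-1}2}$ are smooth off the origin and homogeneous of degrees $r$, $r-1$ and $r-1$. Since $|(m,v)-(0,\bar v)|\leq\rho$, the mean value theorem gives \eqref{e2}. It also gives
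\[
\mathsf{c}(m,v)-\mathsf{c}(m,\bar v)=\big(r|\bar v|^{r-1}+O(\err)\big)(v-\bar v).
\]
Thus $\tilde v=v-\bar v$ satisfies
\[
\partial_t\tilde v=\mu\tilde v''-m\tilde v'-(\alpha+r\Gamma|X|^{r-1})\tilde v+R,\qquad\|R\|_{\mathrm{L}^2}\leq C\err n .
\]
Write $\gamma=\omega_k+r\Gamma|X|^{r-1}$. The lowest frequency of $\tilde v$ is $k$, and the transport term is skew-symmetric and commutes with $\Pi$. Testing with $\tilde v$ and with $\Pi\tilde v$ therefore gives
\[
\dot n\leq-\gamma n+C\err n,\qquad\dot a\geq-\gamma a-C\err n .
\]
With $C_0=C/c$ we have $-C_0\dot\rho\geq C\err$, and so
\[
\dot\ell\geq-\gamma a-C\err n+(\gamma-C\err)n(e^{C_0\rho}-1)+C\err ne^{C_0\rho}=-\gamma\ell .
\]
Finally, $\rho$ is non-increasing, $\int\err\,\d t\leq\rho(0)/c$, and $b$ is increasing. So neither $\rho$ nor $X$ blows up.
\end{proof}

The jumps have finite intensity and preserve $\Sh$. By pathwise uniqueness, solutions of \eqref{abs} that start in $\Sh$ stay there. Let $\eta$ be a Krylov-Bogoliubov measure obtained from $\y=0$. It is carried by the closure of $\Sh$ in $\H$ and by $\V$. Hence $\eta(\Sh)=1$.

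Let $\Y^0$ be the solution of \eqref{red}. For $\F\in\mathscr{U}_L$ and Borel $\phi:\Sh\to[0,\infty]$, define
\[
\mathtt{S}_t^{\F}\phi(\y)=e^{-\nu t}\E\big[\Z_t^{\F}\phi(\Y^0(t,\y))\big],\qquad\mathtt{J}\phi(\y)=\int_Z\phi(\y+\G(z))\lambda(\d z),
\]
where $\Z^{\F}$ is computed along $\Y^0$. Decomposing according to the last jump before time $t$ gives
\begin{equation}\label{last}
\P_t^{\F}\phi=\mathtt{S}_t^{\F}\phi+\int_0^t\P_s^{\F}\mathtt{J}\mathtt{S}_{t-s}^{\F}\phi\,\d s\quad\text{on }\Sh .
\end{equation}
Take $\F=0$ and $\phi$ bounded, integrate against $\eta$, and let $t\to\infty$. By monotone convergence we obtain, for all $\phi\geq0$,
\begin{equation}\label{renew}
\int\phi\,\d\eta=\int_0^\infty\!\!\int\mathtt{J}\mathtt{S}_t^0\phi\,\d\eta\,\d t .
\end{equation}

\begin{lemma}\label{lyap}
For every $A>0$ there are $C_A>0$ and a function $\mathcal{V}\geq e^{A(|X|+\rho)}$ on $\Sh$ such that $\mathcal{V}\in\Le$ and $\P_t^{\F}\mathcal{V}\leq\mathcal{V}+C_At$ for all $\F\in\mathscr{U}_L$. Moreover, $\eta(\ell>0)>0$.
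\end{lemma}
\begin{proof}
Take $\mathcal{V}=\exp(A\sqrt{1+X^2}+A'\rho)$, where $A'\geq A$ and $cA'\geq CA+1$. Each jump multiplies $\mathcal{V}$ by a bounded factor. By It\^o's formula, \eqref{e1}, \eqref{e2} and $\err\geq\rho$, the drift of $\Z_t^{\F}\mathcal{V}(\Y(t))$ is at most
\[
\Z_t^{\F}\,\mathcal{V}\Big(C'-\frac{AXb(X)}{\sqrt{1+X^2}}-\rho\Big)\leq\Z_t^{\F}(C_A-\mathcal{V}),
\]
with constants independent of $\F$. Localization and Fatou's lemma give $\P_t^{\F}\mathcal{V}\leq e^{-t}\mathcal{V}+C_A(1-e^{-t})$. For $\F=0$, invariance and concavity yield $\int(\mathcal{V}\wedge j)\d\eta\leq\int\big((e^{-t}\mathcal{V}+C_A)\wedge j\big)\d\eta$. Letting $t\to\infty$ and then $j\to\infty$ shows that $\mathcal{V}$ is integrable. As $A$ is arbitrary, it is also square integrable.

Since $\rho\to0$ along $\Y^0$, formula \eqref{renew} gives $\eta(\rho<\varepsilon)>0$ for every $\varepsilon>0$. Let $\rho(\y)<\varepsilon$, $|z_1|<\varepsilon$ and $3\varepsilon<z_2<4\varepsilon$. At $\y+\G(z)$ we have $a\geq2\varepsilon$, $n\leq5\varepsilon$ and $\rho\leq14\varepsilon$, so $\ell>0$ there if $\varepsilon$ is small. By \eqref{e3}, $\ell$ stays positive along $\Y^0$. Another use of \eqref{renew} gives $\eta(\ell>0)>0$.
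\end{proof}

\subsection{A Riccati equation}
Put $u(X)=\Gamma^{-1/2}\sqrt{1+(X-1)^2}$.

\begin{lemma}\label{ricc}
If $v_*$ is large enough, there are $\Lambda>\kappa_0+\nu$ and a bounded function $\xi\in\mathrm{C}^1(\R)$ such that, on $\R$,
\begin{gather}
\frac\sigma2\xi'-\frac b\sigma\xi+\frac12\xi^2+L|\xi|+\frac\Gamma4|X|^{r-1}=\Lambda,\label{r1}\\
(|\xi|-L)^2+(2\sigma\xi-b)u'+\frac{\sigma^2}2\big(u''+(u')^2\big)\leq\nu.\label{r2}
\end{gather}
\end{lemma}
\begin{proof}
In this proof, constants do not depend on $\Gamma\geq1$. The functions
\[
j_1(X)=\frac{|X|^{r-1}-1}{X-1},\qquad j_2(X)=\frac{|X|^{r-1}X-1}{X-1}
\]
are of class $\mathrm{C}^1$. They satisfy $j_2\geq\max\{\frac12,c(1+|X|)^{r-1}\}$ and $|j_1|+|j_1'|+|j_2'|\leq C(1+|X|)^{r-2}$. Therefore
\[
\xi_0:=\frac\sigma4\,\frac{j_1}{j_2+\alpha/\Gamma}
\]
and its derivative are bounded uniformly in $\Gamma$. Moreover, $\frac b\sigma\xi_0=\frac\Gamma4(|X|^{r-1}-1)$, and $\xi_0(1)=L+O(\Gamma^{-1})$ by \eqref{nusig}. With $\xi=\xi_0+\zeta$, equation \eqref{r1} becomes
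\begin{equation}\label{r3}
\frac\sigma2\zeta'-\frac b\sigma\zeta=\Lambda-\frac\Gamma4-h[\zeta],\qquad h[\zeta]:=\frac\sigma2\xi_0'+\frac12(\xi_0+\zeta)^2+L|\xi_0+\zeta| .
\end{equation}

Let $\varpi(X)=\exp(-2\sigma^{-2}\int_1^Xb)$. For $h\in\mathrm{C}_b(\R)$, set $\hat h=\int h\varpi/\int\varpi$ and
\[
\mathcal{K}h(X)=\frac2{\sigma\varpi(X)}\int_{-\infty}^X(\hat h-h)\varpi=-\frac2{\sigma\varpi(X)}\int_X^\infty(\hat h-h)\varpi .
\]
Then $\frac\sigma2(\mathcal{K}h)'-\frac b\sigma\mathcal{K}h=\hat h-h$. Since $b(X)/(X-1)\geq\Gamma/2$, we have $\varpi(X\pm s)\leq e^{-\Gamma s^2/(2\sigma^2)}\varpi(X)$ whenever $s\geq0$ and $\pm(X-1)\geq0$. Use the first formula for $X\leq1$ and the second for $X\geq1$. This gives $\|\mathcal{K}h\|_\infty\leq\sqrt{8\pi/\Gamma}\,\|h\|_\infty$.

The map $\zeta\mapsto h[\zeta]$ is bounded and Lipschitz on the unit ball of $\mathrm{C}_b(\R)$, uniformly in $\Gamma$. Hence $\zeta\mapsto\mathcal{K}h[\zeta]$ is a contraction of that ball for large $\Gamma$. Its fixed point solves \eqref{r3}, with $\|\zeta\|_\infty\leq C\Gamma^{-1/2}$ and $\Lambda=\Gamma/4+O(1)$. In particular $\Lambda>\kappa_0+\nu$ for large $\Gamma$, and
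\[
\|\xi\|_\infty\leq C,\qquad(|\xi|-L)^2\leq(\xi-L)^2\leq C\Gamma^{-1}+C\min\{1,(X-1)^2\}.
\]
On the other hand, $|u'|,|u''|\leq\Gamma^{-1/2}$ and $bu'\geq\frac{\sqrt\Gamma}{2\sqrt2}\min\{1,(X-1)^2\}$. So for large $\Gamma$ the left side of \eqref{r2} is at most $C\Gamma^{-1/2}\leq\nu$.
\end{proof}

We fix such a $v_*$. Next we fix $k$ so large that $\omega_k-r\alpha>4r(\Lambda+\alpha/4)$. The noise \eqref{noise} is now determined.

\subsection{Construction of barriers}
\begin{proposition}\label{barrier}
For every $\kappa\in(0,\kappa_0]$ there are $\psi_-,\psi_+\in\Le$ and $\F_0\in\mathscr{U}_L$ such that $0\leq\psi_-\leq\psi_+$, $\psi_-\neq0$, and for all $t\geq0$
\[
\P_t^{\F_0}\psi_-\geq e^{\kappa t}\psi_-,\qquad\P_t^{\F}\psi_+\leq e^{\kappa t}\psi_+\quad\text{for every }\F\in\mathscr{U}_L .
\]
\end{proposition}
\begin{proof}
Define
\[
\theta=\frac{\Lambda+\alpha/4-\kappa-\nu}{\omega_k-r\alpha},\qquad p=\frac14+r\theta,\qquad w(X)=\frac1\sigma\int_1^X\xi .
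\]
By the choice of $v_*$ and $k$,
\begin{equation}\label{expo}
\theta>0,\qquad p<\tfrac12,\qquad\Lambda+p\alpha-\theta\omega_k=\kappa+\nu .
\end{equation}
For a large constant $K$, set on $\{m\neq0\}$
\[
\Phi=|m|^{-p}n^\theta e^{w(X)+K\rho},\qquad\psi_-=|m|^{-p}(\ell\vee0)^\theta e^{w(X)-K\rho}.
\]
On $\{m=0\}$ set $\Phi=\infty$ and $\psi_-=0$. Then $\psi_-\leq\Phi$, since $\ell\leq n$.

\medskip\noindent
\textbf{Step 1:} \emph{Evolution between jumps.}
Both $\{m=0\}$ and its complement are invariant under \eqref{red}. Let $m(0)\neq0$. By \eqref{e2} and \eqref{r1},
\[
\d w(X)=\Big(\Lambda-\frac\Gamma4|X|^{r-1}-\frac12\xi^2-L|\xi|+O(\err)\Big)\d t+\xi\,\d\B ,
\]
where $\xi=\xi(X)$. By \eqref{e2} and \eqref{e3}, the growth rate of $|m|^{-p}n^\theta$ is at most
\[
p\alpha-\theta\omega_k+\frac\Gamma4|X|^{r-1}+O(\err),
\]
and that of $|m|^{-p}(\ell\vee0)^\theta$ is at least an expression of the same form. For large $K$, the term $K\dot\rho\leq-Kc\,\err$ absorbs all the errors. Using \eqref{expo}, we obtain
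\begin{equation}\label{path}
\Phi(\Y^0(t))\leq e^{(\kappa+\nu)t}\mathcal{E}_t\,\Phi(\y),\qquad\psi_-(\Y^0(t))\geq e^{(\kappa+\nu)t}\mathcal{E}_t\,\psi_-(\y),
\end{equation}
where $\mathcal{E}_t=\exp\big(\int_0^t\xi\,\d\B-\int_0^t(\frac12\xi^2+L|\xi|)\d s\big)$.

The product $\Z_t^{\F}\mathcal{E}_t$ equals the exponential martingale of the bounded integrand $\F+\xi\e_2$, multiplied by $\exp\int_0^t(\xi(\F,\e_2)-L|\xi|)\d s$. Thus $\E[\Z_t^{\F}\mathcal{E}_t]\leq1$, with equality for $\F_0=L\operatorname{sgn}(\xi(X))\e_2$. Therefore
\begin{equation}\label{killed}
\mathtt{S}_t^{\F}\Phi\leq e^{\kappa t}\Phi,\qquad\P_t^{\F_0}\psi_-\geq\mathtt{S}_t^{\F_0}\psi_-\geq e^{\kappa t}\psi_- .
\end{equation}

\medskip\noindent
\textbf{Step 2:} \emph{Square integrability.}
Let $\Psi=\Phi^2e^{u(X)}\geq\Phi^2$. We take $K$ large enough to absorb also the error in $\d u(X)$. As in Step 1, $\Psi(\Y^0(t))$ is at most $\Psi(\y)$ times the exponential martingale of $2\xi+\sigma u'$, times $\exp\int_0^t\chi\,\d s$, where
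\begin{align*}
\chi&=2(\kappa+\nu)-\xi^2-2L|\xi|-bu'+\frac{\sigma^2}2u''+\frac12(2\xi+\sigma u')^2\\
&=2(\kappa+\nu)-L^2+(|\xi|-L)^2+(2\sigma\xi-b)u'+\frac{\sigma^2}2\big(u''+(u')^2\big).
\end{align*}
By \eqref{r2} and \eqref{nusig}, $\chi\leq2\kappa_0+3\nu-L^2=0$. This is the point where $\kappa_0<L^2/2$ is used. Consequently $\mathtt{S}_t^0\Psi\leq e^{-\nu t}\Psi$.

Since $2p<1$, we have $\sup_{m}\int_{-1}^1|m+z_1|^{-2p}\d z_1<\infty$. The jumps are bounded, and $w$ and $u$ are Lipschitz. Hence, for some $A,C_1>0$,
\begin{equation}\label{jump}
\mathtt{J}\Phi+\mathtt{J}\Psi\leq C_1e^{A(|X|+\rho)} .
\end{equation}
Now \eqref{renew} and Lemma \ref{lyap} give $\int\Psi\,\d\eta\leq\nu^{-1}\int\mathtt{J}\Psi\,\d\eta<\infty$. Thus $\Phi\in\Le$, and in particular $\eta(m=0)=0$. Since $\eta(\ell>0)>0$, it follows that $\psi_-\neq0$.

\medskip\noindent
\textbf{Step 3:} \emph{The upper barrier.}
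Take $\mathcal{V}$ from Lemma \ref{lyap} for the constant $A$ in \eqref{jump}, and let $\mathcal{V}_1=\mathcal{V}+2C_A/\kappa$. Then $\P_t^{\F}\mathcal{V}_1\leq e^{\kappa t/2}\mathcal{V}_1$. By \eqref{last}, \eqref{killed} and \eqref{jump},
\[
\P_t^{\F}\Phi\leq e^{\kappa t}\Phi+C_1\mathcal{V}_1\int_0^te^{\kappa(t-s)}e^{\kappa s/2}\d s=e^{\kappa t}\Phi+\frac{2C_1}\kappa\big(e^{\kappa t}-e^{\kappa t/2}\big)\mathcal{V}_1 .
\]
So $\psi_+=\Phi+\frac{2C_1}\kappa\mathcal{V}_1$ has the required properties.
\end{proof}

\subsection{Failure of existence and uniqueness}
\begin{theorem}\label{main}
Assume \eqref{par}, and let $L>0$ and $0<\kappa_0<L^2/2$. There is a noise for which $\Q$ has rank one, $\lambda$ is finite, and $\G$ is bounded with values in a three-dimensional space of trigonometric polynomials. For this noise there is an invariant measure $\eta$, the only one if $\alpha>\varrho_1$, such that the following holds for every $\kappa\in(0,\kappa_0]$.
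\begin{enumerate}
\item[(i)] There is a non-negative, essentially unbounded $\psi\in\D(\N_2)$ with
\begin{equation}\label{eig}
\N_2\psi+L\|\nq\psi\|_{\H}=\kappa\psi .
\end{equation}
In particular, $\kappa$ is an eigenvalue of $\N^{\F}$ for some $\F\in\mathscr{U}_L$.
\end{enumerate}
Let, moreover, $g$ be $L$-Lipschitz with $C_g:=\sup_{\p}\big|g(\p)-L\|\p\|_{\H}\big|<\infty$, as is the case for \eqref{ham}.
\begin{enumerate}
\item[(ii)] For every bounded Borel $f$ and every $c\geq0$, equation \eqref{hjb} has a solution $\varphi_c$ such that $\varphi_c+c\psi$ is bounded. These solutions are pairwise distinct.
\item[(iii)] For $f=-\psi\in\Le$, equation \eqref{hjb} has no solution.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the noise \eqref{noise} and the measure $\eta$ constructed above.

\medskip\noindent
\textbf{Step 1:} \emph{Proof of (i).}
Fix $\kappa'>L^2/2$, and let $\mathcal{R}_{\kappa'}$ be the solution map for the Hamiltonian $-L\|\cdot\|_{\H}$. If $\varphi=\mathcal{R}_{\kappa'}\phi$, then $\kappa'\varphi-\N^{\F}\varphi\geq\phi$ for every $\F\in\mathscr{U}_L$. Equality holds for $\F=L\nq\varphi/\|\nq\varphi\|_{\H}$, with the convention $0/0=0$. By \eqref{dynkin},
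\[
\mathcal{R}_{\kappa'}\phi\geq\int_0^\infty e^{-\kappa't}\P_t^{\F}\phi\,\d t
\]
for every $\F\in\mathscr{U}_L$, with equality for one of them.

Proposition \ref{barrier} now shows that $\mathcal{S}\phi=\mathcal{R}_{\kappa'}((\kappa'-\kappa)\phi)$ satisfies $\mathcal{S}\psi_-\geq\psi_-$ and $\mathcal{S}\psi_+\leq\psi_+$. Lemma \ref{iter} gives a solution $\psi\geq\psi_-$ of \eqref{eig}. With $\F_*=L\nq\psi/\|\nq\psi\|_{\H}$ we have $\N^{\F_*}\psi=\kappa\psi$, so \eqref{dynkin} yields
\begin{equation}\label{grow}
\P_t^{\F_*}\psi=e^{\kappa t}\psi .
\end{equation}
Since $\P_t^{\F_*}$ is a contraction of $\mathrm{L}^\infty(\H,\eta)$ and $\psi\neq0$, the function $\psi$ is essentially unbounded.

\medskip\noindent
\textbf{Step 2:} \emph{Proof of (ii).}
By \eqref{eig}, the functions $\varphi_\pm=-c\psi\pm\kappa^{-1}(C_g+\|f\|_\infty)$ are a supersolution and a subsolution of \eqref{hjb}. Lemma \ref{iter} gives a solution $\varphi_c$ between them. Different values of $c$ give different solutions, because $\psi$ is unbounded.

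\medskip\noindent
\textbf{Step 3:} \emph{Proof of (iii).}
Suppose that $\varphi$ solves \eqref{hjb} with $f=-\psi$. Then $\phi=C_g/\kappa-\varphi$ satisfies
\[
\kappa\phi-\N_2\phi\geq\psi+L\|\nq\phi\|_{\H}\geq0 .
\]
The resolvent of $\N_2$ is positive, so $\phi\geq0$. Also $\kappa\phi-\N^{\F_*}\phi\geq\psi$. By \eqref{dynkin} and \eqref{grow},
\[
\phi\geq\int_0^te^{-\kappa s}\P_s^{\F_*}\psi\,\d s=t\psi\qquad\text{for all }t>0 .
\]
This is impossible, since $\phi\in\Le$ and $\psi\neq0$.
\end{proof}

\begin{remark}
For bounded $f$, the value function of the control problem behind \eqref{ham} is bounded. So none of the solutions $\varphi_c$ with $c>0$ equals it. Thus a verification theorem for arbitrary $\mathrm{L}^2$ solutions, such as that of \cite[Appendix A]{GM}, cannot hold for all noises when $\kappa<L^2/2$.
\end{remark}

\section{Non-degenerate Gaussian noise and arbitrary discount factors}\label{sec5}
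The example of Section \ref{sec4} stores its past in amplitudes that the Gaussian noise does not force. We now show that a very weak forcing of all modes removes the obstruction. Let $\Pi_j$ be the spectral projection of $\A$ for the interval $[0,2^j]$.

\begin{hypothesis}\label{nd}
$\Pi_j\H\subset\Q^{1/2}\H$ for all $j\geq1$, and the numbers $q_j=\max\{1,\|\Q^{-1/2}\Pi_j\|\}$ satisfy $\sum_j2^{-j}\log q_j<\infty$.
\end{hypothesis}

For $\Q=(\mathrm{I}+\A)^{-s}$ we have $\log q_j=O(j)$. For $\Q=\exp(-\A^\gamma)$ we have $\log q_j=O(2^{\gamma j})$, so every $\gamma\in(0,1)$ is allowed.

\begin{theorem}\label{harnack}
Assume \eqref{par} and Hypothesis \ref{nd}. For each $t>0$ there is $\Theta_t<\infty$, depending only on $t,\mu,\beta,r$ and $\Q$, such that
\begin{equation}\label{har}
\P_t\phi(\y')\leq e^{\frac{\Theta_t}{2(p-1)}}\big(\P_t\phi^p(\y)\big)^{1/p}
\end{equation}
for all $\y,\y'\in\H$, $p>1$ and Borel $\phi\geq0$. The invariant measure $\eta$ is unique, and
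\begin{equation}\label{ultra}
\sup_{\H}|\P_t\phi|\leq e^{\frac{\Theta_t}{2(p-1)}}\|\phi\|_{\mathrm{L}^p(\H,\eta)} .
\end{equation}
The operators $\P_t$, $t>0$, are Hilbert-Schmidt on $\Le$, and $\N_2$ has compact resolvent.
\end{theorem}
\begin{proof}
\textbf{Step 1:} \emph{The coupling.}
Let $\tau_j=\frac4{\mu2^j}\log(4^jq_{j+1})$. This sequence is summable by Hypothesis \ref{nd}. Choose $j_0\geq1$ with $\mu2^{j_0}\geq4\varrho_1$ and $\sum_{j\geq j_0}\tau_j<t/2$. Put $t_{j_0}=t/2$, $t_{j+1}=t_j+\tau_j$ and $t_\infty=\lim_jt_j<t$. With $\Y=\Y(\cdot,\y)$, consider path by path
\[
\h'+\M(\Y)-\M(\Y-\h)+\boldsymbol{f}=0,\qquad\h(0)=\y-\y',
\]
where $\boldsymbol{f}=0$ on $[0,t/2)$ and $\boldsymbol{f}=\mu2^{j-1}\Pi_j\h$ on $[t_j,t_{j+1})$.

The map $\h\mapsto\M(\Y)-\M(\Y-\h)+\varrho_1\h$ is bounded and hemicontinuous from $\mathbb{X}_t$ to its dual. By \eqref{mono} it is monotone and coercive. The theory of monotone evolution equations \cite[Chapter 2]{Li} gives a unique solution on each of the successive intervals. This solution is continuous in $\H$, adapted, and satisfies the energy equality.

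\medskip\noindent
\textbf{Step 2:} \emph{A deterministic bound on the cost.}
On $[0,t/2]$, \eqref{mono} gives
\[
\frac12\frac{\d}{\d s}\|\h\|_{\H}^2\leq\varrho_1\|\h\|_{\H}^2-2^{1-r}\beta\|\h\|_{\H}^{r+1}.
\]
Since $r>1$, it follows that $\|\h(t/2)\|_{\H}\leq C_t$, where $C_t$ depends neither on $\y,\y'$ nor on the noise.

On $[t_j,t_{j+1}]$ we use $\frac\mu2\|\nabla\h\|_{\L^2}^2+\mu2^{j-1}\|\Pi_j\h\|_{\H}^2\geq\mu2^{j-1}\|\h\|_{\H}^2$ and $\varrho_1\leq\mu2^{j-2}$. This yields
\[
\|\h(s)\|_{\H}\leq e^{-\mu2^{j-2}(s-t_j)}\|\h(t_j)\|_{\H},\qquad\text{and so}\qquad\|\h(t_{j+1})\|_{\H}\leq\frac{C_t}{4^jq_{j+1}} .
\]
Therefore
\begin{align*}
\int_0^{t_\infty}\|\Q^{-1/2}\boldsymbol{f}\|_{\H}^2\d s&\leq\sum_{j\geq j_0}\mu2^{j-1}q_j^2\|\h(t_j)\|_{\H}^2\\
&\leq\mu C_t^2\Big(2^{j_0-1}q_{j_0}^2+\sum_{j>j_0}8^{1-j}\Big)=:\Theta_t .
\end{align*}
Also $\h(s)\to0$ as $s\uparrow t_\infty$. We extend $\h$ and $\boldsymbol{f}$ by zero after $t_\infty$. The energy equality and \eqref{mono} show that $\h\in\mathbb{X}_t$.

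\medskip\noindent
\textbf{Step 3:} \emph{Change of measure.}
The process $\Y-\h$ starts at $\y'$ and equals $\Y$ at time $t$. It solves \eqref{abs} with $\W$ replaced by $\widetilde\W=\W+\int_0^\cdot\Q^{-1/2}\boldsymbol{f}\,\d s$. Let $\Z$ be the value at time $t$ of the exponential martingale of $-\Q^{-1/2}\boldsymbol{f}$. Under $\Z\,\d\mathbb{P}$, the process $\widetilde\W$ is a cylindrical Wiener process and $\pi$ keeps its compensator. By uniqueness in law,
\[
\P_t\phi(\y')=\E[\Z\,\phi(\Y(t,\y))].
\]
Since $\E\Z^q\leq e^{q(q-1)\Theta_t/2}$ for $q>1$, H\"older's inequality gives \eqref{har}.

\medskip\noindent
\textbf{Step 4:} \emph{Consequences.}
For a Borel set $E$, \eqref{har} with $p=2$ gives
\[
\P_t\mathbf{1}_E(\y')-\P_t\mathbf{1}_E(\y)\leq\max_{0\leq x\leq1}(x-e^{-\Theta_t}x^2)<1 .
\]
So $\P_t$ is a strict contraction in total variation, and $\eta$ is unique. Raising \eqref{har} to the power $p$ and integrating in $\y$ gives \eqref{ultra}. For $p=2$, \eqref{ultra} says that each transition probability has a density with respect to $\eta$ whose norm in $\Le$ is at most $e^{\Theta_t/2}$. Hence $\P_t$ is Hilbert-Schmidt. A semigroup that is compact for all $t>0$ has a generator with compact resolvent.
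\end{proof}

\begin{theorem}\label{allk}
Assume \eqref{par} and Hypothesis \ref{nd}, and let $g$ be $L$-Lipschitz. For every $\kappa>0$ and every $f\in\Le$, equation \eqref{hjb} has exactly one solution $\mathcal{R}_\kappa f$, and
\[
\|\mathcal{R}_\kappa f_1-\mathcal{R}_\kappa f_2\|_\eta\leq\frac{e^{L^2+\Theta_1}}{\kappa}\|f_1-f_2\|_\eta .
\]
\end{theorem}
\begin{proof}
Let $\F\in\mathscr{U}_L$ and $t\geq1$. Apply \eqref{holder} with $p=3/2$ and then \eqref{ultra} with $p=4/3$. This gives
\[
\sup_{\H}|\P_t^{\F}\phi|\leq\sup_{\H}\P_1^{\F}|\phi|\leq e^{L^2}\sup_{\H}\big(\P_1|\phi|^{3/2}\big)^{2/3}\leq e^{L^2+\Theta_1}\|\phi\|_\eta .
\]
For $t\leq1$, \eqref{holder} gives $\|\P_t^{\F}\phi\|_\eta\leq e^{L^2/2}\|\phi\|_\eta$. Thus Proposition \ref{wp} applies with $\omega=0$ and $C_*=e^{L^2+\Theta_1}$.
\end{proof}

\end{document}
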